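# Event-Triggered State Estimation from Multiple Noisy Sensors under Delays: Exact Conditions and the Bit-Rate Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a forward complete nonlinear plant whose noisy outputs are measured by several sensor nodes. All devices share a clock and an initial guess, and the nodes broadcast finite binary words over a lossless network with bounded delays. We show that the error in the estimated state and outputs can be made input-to-state stable, without a known noise bound, if and only if the plant has two incremental properties, detectability and predictability. In that case any minimum inter-event time and any delay bound can be accommodated, at every total average bit rate above an entropy $\mathsf h_*$ of the plant. No rate below $\mathsf h_*$ works for all minimum inter-event times. The design conditions of Scheres, Chong, Postoyan and Heemels imply both properties and $\mathsf h_*<\infty$, provided that the observer's output map is onto. The construction proves existence and is not computationally efficient.

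## I. Introduction

Sensor networks often monitor a plant whose state no single sensor can reconstruct. The measurements must then be collected over a shared network, where each transmission costs energy and bandwidth. Event-triggered communication lets a node transmit only when its data call for it. We ask for which plants this can give a robustly stable estimation error, and how much communication it takes.

Scheres, Chong, Postoyan and Heemels [1] gave a design for nonlinear continuous-time plants with several noisy nodes. Every node runs a copy of a given observer from a common initial state and broadcasts samples according to a dynamic trigger. Their main theorem provides input-to-state stability (ISS) and a positive minimum inter-event time (MIET). It requires a growth condition on the network-induced error and an $\mathcal L_2$-gain condition with gains $\gamma_i$. The MIET of node $i$ is less than $\pi/(2\gamma_i)$, and delays are left for future work. Petri et al. [2] later required only an ISS observer and no copies, but obtained practical stability. Both designs transmit real numbers.

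A second line of work counts bits. For one sensor that sees the whole state, the critical rate is given by topological entropy [3], estimation entropy [4] or restoration entropy [5], depending on the objective. Related entropies for disturbed plants appear in [6], [7]. For linear plants, multiple sensors are treated in [8] and disturbances of unknown size in [9].

In this paper we strengthen the main theorem of [1] in three ways.

1. Its sufficient conditions are replaced by plant properties that are necessary and sufficient when delays may occur. Lipschitz continuity, exponential convergence and bounded trajectories are not required.
2. The MIET and the delay bound can be prescribed arbitrarily.
3. Packets are finite words, and we determine the infimum of the total average bit rates that work for every MIET. It does not depend on how the outputs are divided among the nodes.

The result covers the plants of [1] whenever the observer can be initialized at any state estimate. We keep the broadcast network and the common initialization of [1], and we use a common clock. Our nodes send coded descriptions of their recent data instead of raw samples, and they need far more computation.

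The construction borrows several ideas: zooming [9], weighted elimination of hypotheses [10], region growing [11], [12] and full information estimation [13]. The lower bound accounts for the information carried by event times, which is studied in [14].

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(f,r)$ for a closed ball, $a\vee b$ for $\max\{a,b\}$ and $\log$ for $\log_2$. For a signal $w$, let $\|w\|_I:=\sup_{t\in I}|w(t)|$, which is zero for empty $I$, and let $\|w\|:=\|w\|_{[0,\infty)}$.

We use the classes $\mathcal K_\infty$ and $\mathcal{KL}$, and two standard facts about finite nonnegative functions. A nondecreasing function that tends to zero at zero is majorized by a $\mathcal K_\infty$-function. A function $\psi(r,t)$ is majorized by a $\mathcal{KL}$-function if it is nondecreasing in $r$, nonincreasing in $t$, and tends to zero as $r\to0$ and as $t\to\infty$.

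### B. Covers with small overlap

The following is a version of the region growing argument of [11], [12].

**Proposition 1.** *Let $\mu$ be a finitely supported measure on a normed space $Y$, and let $f_1,f_2,\ldots$ be at most $M$ points of $Y$. Let $a,\varrho>0$ and let $J\ge1$ be an integer. There are sets $Z_1,Z_2,\ldots\subseteq Y$ with*
$$\sum_l\mu(Z_l)\le2(M+1)^{1/J}\mu(Y)\tag{1}$$
*such that every $f\in\bigcup_l\mathbb B(f_l,a)$ has an index $l$ with $\|f-f_l\|\le a+2J\varrho$ and $\mathbb B(f,\varrho)\subseteq Z_l$.*

*Proof.* We choose radii $r_1,r_2,\ldots$ in turn. Put
$$O_l:=\bigcup_{l'<l}\mathbb B(f_{l'},r_{l'}),\qquad G_l(r):=\frac{\mu(Y)}M+\mu(\mathbb B(f_l,r)\setminus O_l).$$
Since $G_l(a+2J\varrho)\le(M+1)G_l(a)$, some $r_l\in\{a,a+2\varrho,\ldots,a+2(J-1)\varrho\}$ satisfies $G_l(r_l+2\varrho)\le(M+1)^{1/J}G_l(r_l)$. Set $Z_l:=\mathbb B(f_l,r_l+2\varrho)\setminus O_l$. The sets $\mathbb B(f_l,r_l)\setminus O_l$ are disjoint, so $\sum_lG_l(r_l)\le2\mu(Y)$, and (1) follows.

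Given $f$, take the least $l$ with $\|f-f_l\|\le r_l+\varrho$. Then $\mathbb B(f,\varrho)$ lies in $\mathbb B(f_l,r_l+2\varrho)$, and it misses $O_l$ by minimality. ∎

## III. Problem formulation

The plant and its $N$ sensor nodes are described by
$$\dot x=f_p(x,v),\qquad y_i=h_{p,i}(x),\qquad\tilde y_i=y_i+w_i,\qquad i=1,\ldots,N.\tag{2}$$
The stacked output is $y=h_p(x)\in\mathbb R^m$, with $h_p$ continuous. The disturbance $v$ is measurable and bounded, with values in a set $\mathbb V\ni0$, and the noise $w$ is bounded. We write $\|\nu\|:=\|v\|\vee\|w\|$. No bound on $\|\nu\|$ is supplied to the design.

Let $\mathbb X\subseteq\mathbb R^n$ be closed and nonempty. We assume that solutions starting in $\mathbb X$ are unique, exist for all $t\ge0$ and remain in $\mathbb X$. In [1], both $\mathbb X$ and $\mathbb V$ are whole spaces.

As in [1], the error includes the outputs. We therefore estimate $\xi:=(x,y)$, which lies in the closed set $\Xi:=\{(x,h_p(x)):x\in\mathbb X\}$. A *trajectory* is a signal $\xi$ generated by (2) from $\mathbb X$, together with its disturbance.

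**Definition 2.** Let $\tau,d>0$. A *$(\tau,d)$-scheme* consists of deterministic causal rules for the nodes and for a remote observer. All devices know the time and a common guess $c\in\mathbb R^{n+m}$.

- Node $i$ uses its measurements and the packets it has received to decide when to broadcast, and which finite binary word. Its transmissions are at least $\tau$ apart.
- Each packet reaches each device after an arbitrary delay in $[0,d]$.
- The remote observer computes $\hat\xi(t)$ from the senders, words and arrival times of the packets received up to time $t$.

Let $r_0:=|c-\xi(0)|$, and let $B(t)$ be the number of bits broadcast by all nodes during $[0,t]$.

**Definition 3.** A scheme is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with
$$|\hat\xi(t)-\xi(t)|\le\beta(r_0,t)+\gamma(\|\nu\|).\tag{3}$$
It has *rate* $R\ge0$ if there is a finite nondecreasing function $C$ with
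$$B(t)\le Rt+C(r_0\vee\|\nu\|).\tag{4}$$
Both bounds must hold for all $t\ge0$ and all guesses, trajectories, noises and delays.

Our objective is to decide when ISS schemes exist and which rates they can have. Note that $R$ may not depend on the size of the noise.

The answer involves covering numbers. Let $\mathcal S(c,D,\delta)$ be the set of trajectories with $|\xi(0)-c|\le D$ and $\|v\|\le\delta$. Let $\operatorname{cov}(t,D,\delta,\varepsilon)$ be the supremum over $c$ of the least number of sets of $\|\cdot\|_{[0,t]}$-diameter at most $\varepsilon$ that cover $\mathcal S(c,D,\delta)$. It is nondecreasing in $t$, $D$ and $\delta$, and nonincreasing in $\varepsilon$. Covering $\mathbb B(c,D)$ by balls of radius $\delta$ gives
$$\operatorname{cov}(t,D,\delta,\varepsilon)\le(1+2D/\delta)^{n+m}\operatorname{cov}(t,\delta,\delta,\varepsilon).\tag{5}$$

## IV. Proposed solution structure

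Time is divided into windows $(t_k,t_{k+1}]$, with $t_0=0$. Window $k$ has a *level* $\ell_k\in\mathbb Z$, with $\ell_0=0$. Level $j$ stands for the working hypothesis that $\|\nu\|\le\delta_j$ and that the estimation error is at most $D_j$. The length of the window is $T_{\ell_k}\ge T$, where $T\ge\tau$ and $T>Nd$. All parameters are selected in Section VI.

Window $k$ is reported in *round* $k$. Node $i$ has one slot, at time $t_{k+1}+(i-1)T/N$, in which it transmits or remains silent. Since $d<T/N$, every device knows the outcome before the next slot. Devices act on it only then, so the actual delays have no influence. The round is over at time $t_{k+1}+T\le t_{k+2}$, and the slots of each node are at least $\tau$ apart.

Round $k$ gives all devices the next level and a reconstruction $u=(u_1,\ldots,u_N)$ of the measurements on window $k$. From $c$ and the restriction of $u$ to $(0,t_k]$ they compute a common estimate $c_k\in\Xi$ of $\xi(t_k)$.

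On $[t_k+T,t_{k+1}+T)$, the preliminary estimate $\check\xi$ is the undisturbed trajectory that starts from $c_k$ at time $t_k$. The one starting from $c_0$ is also used on $[0,T)$.

Finally, let $\xi^\circ$ be the undisturbed trajectory from a point of $\Xi$ nearest to $c$. The estimate $\hat\xi(t)$ is the Euclidean projection of $\xi^\circ(t)$ onto a ball around $\check\xi(t)$. Its radius is a fixed vanishing function of time, specified in the appendix. This last step keeps the transient small when the guess is good.

## V. Trigger model

Consecutive rounds at one level are grouped into *epochs*. The trigger uses two finite families of trajectories. All selections and ties are resolved by rules fixed in advance, so all devices obtain the same objects.

*Nets.* In round $k$, and for each $j\ge\ell_k$, select at most $M_j$ trajectories such that every member of $\mathcal S(c_k,D_j,\delta_j)$ is within $a_j/2$ of one of them on $[0,T_j]$. Shift them to start at $t_k$. Let $F_{j,i}$ be the set of their $i$-th outputs on window $k$. Distances between signals on this window are measured in the supremum norm.

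*Lists.* Suppose that an epoch of level $j$ starts with round $k_0$. For each $l=1,\ldots,K_j$, select at most $2^{R_1lT_j+b_j}$ trajectories such that every member of $\mathcal S(c_{k_0},D_j,\delta_j)$ is within $\varepsilon_j$ of one of them on $[0,lT_j]$. Shift them to start at $t_{k_0}$ and give each the weight
$$\omega_{j,l}:=2^{-l-R_1lT_j-b_j}.\tag{6}$$
Together these entries form the initial list of the epoch. Its total weight is at most one.

Consider the slot of node $i$ in the $l$-th round of this epoch. Mapping each entry still on the list to its $i$-th output on the window turns the weights into a measure $\mu$. All devices apply Proposition 1 to $\mu$ and $F_{j,i}$, with $(M,a,\varrho,J)=(M_j,a_j,\delta_j+\varepsilon_j,J_j)$. They rank the resulting sets by decreasing measure. Node $i$ then takes one of two steps.

- **Regular step.** This step is taken if $\tilde y_i$ is within $a_j$ of $F_{j,i}$ and the set $Z$ assigned to $\tilde y_i$ has $\mu(Z)\ge\omega_{j,l}$. The node remains silent if $Z$ has rank one. Otherwise it sends the rank in binary, a word starting with 1. All devices take the corresponding element of $F_{j,i}$ as $u_i$, and delete the list entries whose $i$-th output lies outside $Z$.
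- **Alarm.** In all other cases, the node finds the least $j'>j$ such that some element of $F_{j',i}$ is within $a_{j'}$ of $\tilde y_i$. It sends a 0, then $j'-j$ in unary, then the index of that element. The element becomes $u_i$, and the list is unchanged.

Thus a node transmits only when its data depart from the outcome that the list makes most plausible.

If a round contains an alarm, a new epoch starts with the next round, at the largest level announced. After $K_j$ rounds without an alarm, a new epoch starts at level $j-1$. We shall ensure that $2J_j(\delta_j+\varepsilon_j)\le a_j$ and that $a_j$ is nondecreasing. Then
$$\|u_i-\tilde y_i\|_{(t_k,t_{k+1}]}\le2a_{\ell_k\vee\ell_{k+1}}.\tag{7}$$

## VI. Design and analysis

We need two plant properties. They are variants of incremental input/output-to-state stability [15] and of incremental forward completeness [16].

**Definition 4.** The plant is *detectable* if there are $\beta_d\in\mathcal{KL}$ and $\gamma_d\in\mathcal K_\infty$ such that any two trajectories satisfy, for $t>0$,
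$$|\xi(t)-\xi'(t)|\le\beta_d(|\xi(0)-\xi'(0)|,t)\vee\gamma_d\big(\|v\|\vee\|v'\|\vee\|y-y'\|_{(0,t]}\big).\tag{8}$$
It is *predictable* if for some $t>0$ there is $\kappa_t\in\mathcal K_\infty$ such that any two trajectories satisfy
$$\|\xi-\xi'\|_{[0,t]}\le\kappa_t\big(|\xi(0)-\xi'(0)|\vee\|v\|\vee\|v'\|\big).\tag{9}$$

We may take $\beta_d(r,0)\ge r$, so that (8) also holds at $t=0$. By iteration, (9) extends to every $t\ge0$, and we may take $\kappa_t(r)\ge r$ and $\kappa_t$ nondecreasing in $t$.

The estimates $c_k$ come from a full information argument.

**Proposition 5.** *Let the plant be detectable. There are $\beta_o\in\mathcal{KL}$ and $\gamma_o\in\mathcal K_\infty$, with $\gamma_o(r)\ge r$, such that the following holds. For every $c$, every $t\ge0$ and every bounded $u$ on $(0,t]$, there is a point $\mathcal O(c,u,t)\in\Xi$ satisfying*
$$|\mathcal O(c,u,t)-\xi(t)|\le\beta_o(P,t-s)\vee\gamma_o(\pi_s)\tag{10}$$
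*for all trajectories and all $s\in[0,t]$. Here $\pi_s:=\|v\|\vee\|u-y\|_{(s,t]}$ and $P:=|c-\xi(0)|\vee\pi_0$.*

*Proof.* Put $\lambda(r):=\beta_d(2r,0)\vee\gamma_d(2r)$, $\gamma_o:=\lambda\circ\lambda$ and $\beta_o(r,t):=\lambda(\beta_d(\gamma_o(r),t/2))$. Let $\mathcal J(\xi)$ be the infimum over $s$ of the right side of (10).

Take two trajectories, write $\Delta:=|\xi-\xi'|$, and let $0\le s\le s'\le t$. Applying (8) on $[0,s]$, $[s,s']$ and $[s',t]$ gives
$$\begin{aligned}
\Delta(s)&\le\lambda(P)\vee\lambda(P'),\\
\Delta(s')&\le\beta_d(\lambda(P),s'-s)\vee\gamma_o(P')\vee\lambda(\pi_s),\\
\Delta(t)&\le\beta_d\big(\beta_d(\lambda(P),s'-s),t-s'\big)\vee\beta_o(P',t-s')\vee\gamma_o(\pi_s)\vee\gamma_o(\pi'_{s'}).
\end{aligned}$$
One of $s'-s$ and $t-s'$ is at least $(t-s)/2$, so the first term in the last line is at most $\beta_o(P,t-s)$. The resulting bound is symmetric in $(\xi,s)$ and $(\xi',s')$. Hence $\Delta(t)\le\mathcal J(\xi)\vee\mathcal J(\xi')$.

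Along a minimizing sequence for $\mathcal J$, the values at time $t$ are therefore bounded. Any cluster point lies in $\Xi$ and is within $\mathcal J(\xi)\vee\inf\mathcal J=\mathcal J(\xi)$ of $\xi(t)$, for every trajectory $\xi$. ∎

We set $c_k:=\mathcal O(c,u,t_k)$.

Next, let $\mathsf h(\delta,\varepsilon):=\limsup_{t\to\infty}t^{-1}\log\operatorname{cov}(t,\delta,\delta,\varepsilon)$, and define
$$\mathsf h_0:=\sup_{\varepsilon>0}\inf_{\delta>0}\mathsf h(\delta,\varepsilon),\qquad\mathsf h_\infty:=\sup_{\delta>0}\inf_{\varepsilon>0}\mathsf h(\delta,\varepsilon),\qquad\mathsf h_*:=\mathsf h_0\vee\mathsf h_\infty.\tag{11}$$
The first quantity is an analogue of pseudo-orbit entropy [17], and the second of coarse entropy [18]. They correspond to the requirements that an ISS gain vanish at zero and be finite everywhere. The definition immediately gives the following test.

**(E)** If $\mathsf h(\delta,\varepsilon(\delta))\le R'$ for all $\delta>0$, where $\varepsilon(\delta)$ is finite and tends to zero with $\delta$, then $\mathsf h_*\le R'$.

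We now select the parameters for a detectable plant and a rate $R>\mathsf h_*$. Fix $R_1\in(\mathsf h_*,R)$, put $\eta:=(R-R_1)/3$, and take $T\ge\tau\vee(4N/\eta)$ with $T>Nd$.

1. For $j\le0$, put $a_j:=2^j$. For $j\ge1$, put $\delta_j:=2^j$ and $J_j:=\lceil2NR/\eta\rceil$. Since $\mathsf h_\infty<R_1$, there is $\varepsilon_j$ with $\mathsf h(\delta_j,\varepsilon_j)<R_1$. Put $a_j:=a_{j-1}\vee2J_j(\delta_j+\varepsilon_j)$.
2. For all $j$, put
$$D_j:=\beta_o(3\sqrt Na_{j+1},0)\vee\gamma_o(3\sqrt Na_{j+1}).\tag{12}$$
3. For $j=0,-1,\ldots$, put $T_j:=T$. Since $\mathsf h_0<R_1$, by (5) there is $\delta_j'>0$ such that $M_j:=\operatorname{cov}(T,D_j,\delta_j',a_j/2)$ is finite. Put $J_j:=\lceil2N\log(M_j+1)/(\eta T)\rceil$ and $\varepsilon_j:=a_j/(4J_j)$. Choose $0<\delta_j\le\min\{\delta_j',\varepsilon_j,\delta_{j+1}\}$ with $\mathsf h(\delta_j,\varepsilon_j)<R_1$.
4. For $j=1,2,\ldots$, use (5) to choose $T_j\ge T_{j-1}$ so large that $M_j:=\operatorname{cov}(T_j,D_j,\delta_j,\varepsilon_j)$ satisfies $\log(M_j+1)\le RT_j$.
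5. For all $j$, use (5) to choose $b_j\ge0$ with $\log\operatorname{cov}(t,D_j,\delta_j,\varepsilon_j)\le R_1t+b_j$ for all $t\ge0$. Put $g_j:=b_{j-1}+N(3+\log M_j)$ and $K_j:=\lceil(b_j+g_j)/(\eta T_j)\rceil$.

The nets and lists are obtained by taking one trajectory from each set of the corresponding covers. The sequences $\delta_j,a_j,D_j,T_j$ are nondecreasing. The first three tend to $0$ as $j\to-\infty$ and to $\infty$ as $j\to\infty$. In particular, an alarm always finds a level $j'$. Moreover,
$$2J_j(\delta_j+\varepsilon_j)\le a_j\le D_j,\qquad N\Big(2+\frac{\log(M_j+1)}{J_j}\Big)\le\eta T_j.\tag{13}$$
The second inequality controls the cost of splitting the data among the nodes. At low levels it is achieved by very fine lists, and at high levels by long windows.

The main result follows. Its proof is in the appendix.

**Theorem 6.** *Consider the plant (2) under the standing assumptions of Section III.*

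1. *An ISS $(\tau,d)$-scheme exists for some $\tau,d>0$ if and only if the plant is detectable and predictable. In that case one exists for all $\tau,d>0$.*
2. *If the plant is detectable and predictable and $R>\mathsf h_*$, then for all $\tau,d>0$ the scheme above is ISS and has rate $R$.*
3. *Every ISS $(\tau,d)$-scheme with rate $R$ satisfies*
$$\mathsf h_*\le R+\frac N\tau\log\Big(8\big(1+\tfrac\tau d\big)\big(1+\tfrac{R\tau}N\big)\Big).\tag{14}$$

*Hence, for a detectable and predictable plant and any $d>0$, the infimum of the rates at which ISS is achievable for every MIET equals $\mathsf h_*$.*

To compare with [1], we restate the noise-free part of Assumptions 2–4 of that paper, as inequalities along solutions. Here $\mathbb X=\mathbb R^n$ and $h_p$ is continuously differentiable.

**Assumption A.** There is a forward complete observer $\dot z=f_o(z,u)$, $\chi=h_o(z)$. With $e:=\chi-x$ and $\vartheta:=u-y$, there are locally Lipschitz functions $V(e)$ and $W_i(\vartheta_i)$, functions $H_i\ge0$, functions $\alpha,\underline\alpha,\overline\alpha,\zeta\in\mathcal K_\infty$, and constants $L_i\ge0$ and $\gamma_i,\underline\beta,\overline\beta>0$, such that
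$$\underline\alpha(|e|)\le V\le\overline\alpha(|e|),\qquad\underline\beta|\vartheta_i|\le W_i\le\overline\beta|\vartheta_i|,$$
and, almost everywhere along solutions,
$$\dot V\le-\alpha(|e|)+\zeta(|v|)+\sum_i(\gamma_i^2W_i^2-H_i^2).\tag{15}$$
In addition, $\dot W_i\le L_iW_i+H_i$ when $u$ follows the holding dynamics $\dot u=\frac{\partial h_p}{\partial x}(\chi)f_p(\chi,0)$. We call the observer with these holding dynamics the *predictor*. As in [1], it has a solution from every initial state.

**Corollary 7.** *Suppose that Assumption A holds and that $h_o$ is onto. Put $\Gamma:=\max_i(\gamma_i^2+4L_i+5)$. Then the plant is detectable and predictable, and*
$$\mathsf h_*\le m\Gamma\log(10\overline\beta/\underline\beta).$$
*Consequently, ISS is achievable with every MIET, every delay bound and every rate $R>\mathsf h_*$.*

*Proof.* By (15), $e$ is ISS with respect to $(v,\vartheta)$. Given two trajectories, start the observer at $\chi=x'(0)$ and apply $u=y'$. Its ISS estimates with respect to the two trajectories add up to (8).

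Put $W:=\sum_iW_i^2$. Along the predictor, $2W_iH_i\le W_i^2+H_i^2$ gives
$$\tfrac{d}{dt}(V+W)\le\Gamma W+\zeta(|v|).\tag{16}$$
Together with forward completeness of the observer, this rules out finite escape. Starting the predictor at $(\chi,u)=\xi'(0)$ and applying (16) to both trajectories gives (9).

To bound the entropy, fix $c$ and $\delta$, and define $q>0$ and $\iota$ by
$$q^2:=\delta^2\vee\frac{\overline\alpha(\delta)+\zeta(\delta)/\Gamma}{\underline\beta^2},\qquad\iota:=2m\overline\beta^2q^2.$$
For a trajectory in $\mathcal S(c,\delta,\delta)$, run the predictor from $(\chi,u)=c$, using a fixed selection of initial state and solutions. At each time $k/\Gamma$, $k\ge1$, replace $u$ by $u-qn_k$, where $n_k\in\mathbb Z^m$ is $\vartheta/q$ rounded toward zero. Then $W\ge\underline\beta^2q^2|n_k|^2$ before the reset. After the reset, and at time zero, $2W\le\iota$.

Following the timer technique of [19], let $\phi$ decrease linearly from 2 to 1 on each interval of length $1/\Gamma$. Put $U:=V+\phi W$. Since $2\phi W_iH_i\le4W_i^2+H_i^2$, between resets we have
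$$\dot U\le-\alpha(|e|)-W+\zeta(\delta)\le-\tilde\alpha(U)+\zeta(\delta),\tag{17}$$
where $\tilde\alpha(r):=\min\{\alpha(\overline\alpha^{-1}(r/2)),r/4\}$. A reset increases $U$ by at most $\iota$. Above $U_*:=\tilde\alpha^{-1}(\zeta(\delta)+\Gamma\iota)$, the function $U$ decreases at a rate of at least $\Gamma\iota$. Thus $U\le U(0)\vee(U_*+\iota)$ at all times.

It follows that trajectories with the same $(n_1,\ldots,n_K)$ form a set of diameter at most $\varepsilon(\delta)$ on $[0,K/\Gamma]$. Here $\varepsilon(\delta)$ is independent of $c$ and $K$, and tends to zero with $\delta$.

Integrating (17) over the first $K$ intervals gives
$$\underline\beta^2q^2\sum_{k=1}^K|n_k|^2\le\overline\alpha(\delta)+K\big(\iota+\zeta(\delta)/\Gamma\big)\le3Km\overline\beta^2q^2.$$
The unit cubes centered at these points of $\mathbb Z^{Km}$ lie in a ball of radius $\sqrt{Km}\,(\sqrt3\,\overline\beta/\underline\beta+\frac12)$. Its volume is at most $(10\overline\beta/\underline\beta)^{Km}$. The bound on $\mathsf h_*$ follows from (E), and the last statement from Theorem 6. ∎

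*Remark 1.* The bound (4) is cumulative, so individual packets may be long. The gains in (3) depend on $\tau$, $d$ and $R$, and may be much larger than those of [1]. For a fixed MIET, (14) leaves room for a rate below $\mathsf h_*$, because event times and word lengths also carry information. We make no claim for $R=\mathsf h_*$.

## VII. Case study

The threshold reduces to classical quantities in two cases.

**Proposition 8.**

1. *If $\mathbb X$ is compact and $f_p$ is locally Lipschitz, then the plant is predictable, and $\mathsf h_*$ equals the topological entropy $\mathsf h_{\rm top}$, in bits, of the undisturbed semiflow on $\mathbb X$.*
2. *For a linear plant on $\mathbb R^n$ whose state matrix $A$ has eigenvalues $\lambda_1,\ldots,\lambda_n$, we have $\mathsf h_*=\Lambda:=\sum_l(0\vee\operatorname{Re}\lambda_l)/\ln2$.*

*Proof.* 1) Predictability follows from continuous dependence and compactness. Taking $\varepsilon>\operatorname{diam}\Xi$ gives $\mathsf h_\infty=0$. By (5), $\mathsf h(\delta,\varepsilon)$ is at least the growth rate of the $\varepsilon$-covering numbers of all undisturbed trajectories. Hence $\mathsf h_0\ge\mathsf h_{\rm top}$.

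For the reverse inequality we argue as for pseudo-orbits [17]. Given $\varepsilon,\theta>0$, choose $t_1$ and at most $2^{(\mathsf h_{\rm top}+\theta)t_1}$ undisturbed trajectories that approximate all undisturbed trajectories within $\varepsilon/4$ on $[0,t_1]$. For small $\delta$, they approximate every disturbed segment of length $t_1$ within $\varepsilon/2$. Concatenation gives $\mathsf h(\delta,\varepsilon)\le\mathsf h_{\rm top}+\theta$.

2) Volume in the unstable subspace grows as $2^{\Lambda t}$, so $\mathsf h(\delta,\varepsilon)\ge\Lambda$. For $\theta>0$ and large $t_1$, the image of the unit ball under $\exp(At_1)$ is covered by at most $2^{(\Lambda+\theta)t_1}$ balls of radius $\frac12$. In that time, disturbances displace the state by at most $C_1\delta$, with $C_1\ge1$. So the states reachable from a ball of radius $2C_1\delta$ are covered by that many balls of the same radius. Iteration gives $\mathsf h(\delta,C_2\delta)\le\Lambda+\theta$ with $C_2$ independent of $\delta$, and (E) applies. ∎

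*The oscillators of [1].* That example has six states, two nodes, a skew-symmetric matrix $A$ and jointly observable outputs. Its MIET is $0.0566$ s. In the simulations of [1], the ISS design transmits at nearly that period once the error is small, and longer intervals are obtained by settling for practical stability. The plant is detectable and predictable, and $\mathsf h_*=0$. Theorem 6 therefore gives ISS with any MIET, any delay bound and any positive bit rate.

*A plant outside Assumption A.* Let $Q$ be symmetric with an eigenvalue larger than one. Consider, with $N=n$,
$$\dot x=-x+Q\tanh(x)+v,\qquad y_i=x_i\exp(-1/x_i^2),$$
where $\tanh$ acts componentwise and $y_i=0$ at $x_i=0$. Let $\mathbb V=[-1,1]^n$, and let $\mathbb X$ be a cube centered at the origin, large enough to be forward invariant.

The output map is continuous and injective on $\mathbb X$, so its inverse is uniformly continuous and (8) holds. Without disturbances, Hopfield's energy [20] decreases strictly away from equilibria. All invariant measures are therefore supported on equilibria, and the variational principle [21] gives $\mathsf h_{\rm top}=0$. Again every positive bit rate suffices for ISS.

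However, no observer with $h_o$ onto satisfies Assumption A, even along the trajectories in $\mathbb X$. Suppose that one does. By (16), a predictor started at $(\chi,u)=(0,0)$ keeps these values. Compare it with a nonzero undisturbed solution that tends to zero exponentially as $t\to-\infty$, which exists because the linearization at the origin has a positive eigenvalue. Letting the starting time tend to $-\infty$ in (15) gives $V(t)\le\Gamma\int_{-\infty}^tW(s)\,ds$. The output map is flat at zero, so $V+W$ decays faster than every exponential as $t\to-\infty$. Then (16) forces $V+W=0$ at time zero, a contradiction.

## VIII. Conclusions

For nodes that share a clock and an initial guess and broadcast over a lossless network with bounded delays, ISS estimation is possible exactly when the plant is detectable and predictable. These properties allow every MIET and every delay bound, and $\mathsf h_*$ is the threshold for the total average bit rate that works for all of them. We have not addressed packet losses, the removal of the common initialization, or efficient implementations near the threshold.

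## Appendix

*Proof of Theorem 6.* Parts a)–c) prove item 2, parts d) and e) prove item 1, and part f) proves item 3.

**a) Level analysis.** Put $E_k:=|c_k-\xi(t_k)|$. Two facts hold for every $j$ with $\|\nu\|\le\delta_j$.

**(F1)** If $\ell_k\le j$ and $E_k\le D_j$, then each $\tilde y_i$ is within $a_j$ of $F_{j,i}$. In particular, $\ell_k<j$ then implies $\ell_{k+1}\le j$.

Indeed, the true trajectory from time $t_k$ on belongs to $\mathcal S(c_k,D_j,\delta_j)$, and $a_j/2+\delta_j\le a_j$.

**(F2)** Let round $k$ be the $l$-th round of an epoch of level $j$. If $E_{k'}\le D_j$ in all rounds $k'\le k$ of this epoch, then round $k$ has no alarm.

Indeed, some initial list entry of weight $\omega_{j,l}$ is within $\varepsilon_j$ of the true trajectory on the first $l$ windows. Its outputs are within $\delta_j+\varepsilon_j$ of the measurements. By Proposition 1, they belong to every set $Z$ assigned in these rounds. The entry is thus never deleted in them, and $\mu(Z)\ge\omega_{j,l}$ in each slot of round $k$. The other condition for a regular step follows from (F1).

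Say that *level $j$ holds from round $k_0$* if $\ell_k\le j$ and $E_k\le D_j$ for all $k\ge k_0$. Let $\bar\jmath$ be the least nonnegative integer with $r_0\le a_{\bar\jmath}$ and $\|\nu\|\le\delta_{\bar\jmath}$.

Level $\bar\jmath$ holds from round 0. To see this, suppose that $\ell_0,\ldots,\ell_k\le\bar\jmath$. By (7), $|u-y|\le3\sqrt Na_{\bar\jmath}$ on $(0,t_k]$. So (10) and (12) give $E_0,\ldots,E_k\le D_{\bar\jmath}$. Then (F1) and (F2) give $\ell_{k+1}\le\bar\jmath$, which completes the induction.

Now suppose that a level $j\le\bar\jmath$ holds from round $k_0$, and that $\|\nu\|\le\delta_{j-1}$. Taking $s=t_{k_0}$ in (10) gives, for $k\ge k_0$,
$$E_k\le\beta_o\big(3\sqrt Na_{\bar\jmath},(k-k_0)T\big)\vee\gamma_o(3\sqrt Na_j).$$
Let $n(\bar\jmath,j)$ be the least nonnegative integer $n$ with $\beta_o(3\sqrt Na_{\bar\jmath},nT)\le D_{j-1}$. By (12), $E_k\le D_{j-1}$ for all $k\ge k_1:=k_0+n(\bar\jmath,j)$. There are two cases.

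- If $\ell_{k_1}<j-1$, every later epoch of level $j-1$ starts after round $k_1$. So (F1) and (F2) keep the level at most $j-1$.
- If $\ell_{k_1}\in\{j-1,j\}$, a new epoch of level at most $j-1$ starts within $K_{j-1}+K_j$ rounds, because an epoch of level $j$ cannot end in an alarm. From then on, (F1) and (F2) apply in the same way.

In both cases level $j-1$ holds from round $k_1+K_{j-1}+K_j$. The intervening windows have length at most $T_j$.

For $j\le\bar\jmath$, define
$$A_j:=\kappa_{2T_j}(D_j),\qquad\Theta(\bar\jmath,j):=\sum_{l=j+1}^{\bar\jmath}\big(n(\bar\jmath,l)+K_{l-1}+K_l+1\big)T_l.$$
The estimate $\check\xi$ predicts from $c_k$ over a time of at most $2T_{\ell_k}$. Iterating the descent and applying (9), we obtain
$$|\check\xi(t)-\xi(t)|\le A_j\quad\text{whenever }j\le\bar\jmath,\ \|\nu\|\le\delta_j\text{ and }t\ge\Theta(\bar\jmath,j).\tag{18}$$
The sequence $A_j$ is nondecreasing. It tends to zero as $j\to-\infty$, because $T_j=T$ for $j\le0$.

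**b) Input-to-state stability.** Let $j_0(r)$ be the least $j\ge0$ with $r\le a_j$. Define
$$\psi(r,t):=\min\{A_j:j\le j_0(r),\ \Theta(j_0(r),j)\le t\},\qquad\sigma(r):=\inf\{A_j:r\le\delta_j\}.$$
Since $\Theta$ is nondecreasing in its first argument, $\psi$ is nondecreasing in $r$. It is nonincreasing in $t$, with limit zero. The function $\sigma$ is nondecreasing and tends to zero at zero.

If $\bar\jmath>j_0(r_0)$, then $A_{\bar\jmath}=\sigma(\|\nu\|)$, and we apply (18) with $j=\bar\jmath$. Otherwise we apply it with the least admissible $j$. In both cases,
$$|\check\xi(t)-\xi(t)|\le\psi(r_0,t)\vee\sigma(\|\nu\|).\tag{19}$$
Take $\psi(1,t)$ as the projection radius in Section IV. Then
$$|\hat\xi(t)-\xi(t)|\le2\psi(1\vee r_0,t)+\sigma(\|\nu\|).\tag{20}$$
If $r_0\le1$, then (19) places $\xi(t)$ within $\sigma(\|\nu\|)$ of the ball. The projection is nonexpansive and $|\xi^\circ(0)-\xi(0)|\le2r_0$, so in this case also
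$$|\hat\xi(t)-\xi(t)|\le\kappa_t(2r_0\vee\|\nu\|)+\sigma(\|\nu\|).\tag{21}$$

Put $\sigma_1(r):=\sup_{t\ge0}\min\{2\psi(1,t),\kappa_t(2r)\}$. This function is finite and nondecreasing. It tends to zero with $r$, since the first entry is small for large $t$ and the second is small on bounded time intervals. Define
$$\psi_1(r,t):=\begin{cases}\min\{2\psi(1,t),\sigma_1(r)\},&r\le1,\\2\psi(r,t),&r>1.\end{cases}$$
By (20) and (21),
$$|\hat\xi(t)-\xi(t)|\le\psi_1(r_0,t)+\sigma(\|\nu\|)+\sigma_1(\|\nu\|).$$
The majorization facts of Section II-A give (3).

**c) Bit count.** All packets sent by time $t$ belong to rounds $k$ with $t_{k+1}\le t$. We count these rounds, whose windows have total length at most $t$.

In a regular step at level $j$, the weight of the list changes from $\mu(Y)$ to $\mu(Z)$. By (1), the rank of $Z$ is at most $2(M_j+1)^{1/J_j}\mu(Y)/\mu(Z)$. The step therefore uses at most
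$$2+\frac{\log(M_j+1)}{J_j}+\log\frac{\mu(Y)}{\mu(Z)}$$
bits. Suppose that $l$ rounds of the epoch are counted. The last terms telescope to at most $\log(1/\omega_{j,l})$, because the initial weight is at most one and every regular step leaves weight at least $\omega_{j,l}$. By (6), (13) and $\eta T\ge1$, the regular steps of the epoch use at most $b_j+(R_1+2\eta)lT_j$ bits. This holds whether or not the hypothesis of level $j$ is true.

An alarm announcing level $j'$ uses at most
$$2+(j'-j)+\log M_{j'}\le\sum_{l'=j+1}^{j'}(3+\log M_{l'})$$
bits. Define the increasing function $\Phi$ on $\mathbb Z$ by $\Phi(0)=0$ and $\Phi(j)-\Phi(j-1)=g_j$. Since $R=R_1+3\eta$, the number of bits in the epoch minus $RlT_j$ is at most

- $\Phi(j')-\Phi(j)$, if the epoch ends with alarms and the next level is $j'$;
- $b_j-\eta K_jT_j\le\Phi(j-1)-\Phi(j)$, if it ends after $K_j$ rounds without an alarm;
- $b_j\le\Phi(j+1)-\Phi(j)$, if it is the last epoch and is unfinished.

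These bounds telescope, and no level exceeds $\bar\jmath$. Hence $B(t)\le Rt+\Phi(\bar\jmath+1)$, which gives (4).

**d) Sufficiency without a rate bound.** Let the plant be detectable and predictable, with $\mathsf h_*$ possibly infinite. Take $T\ge\tau$ with $T>Nd$, and put
$$T_j:=T,\qquad K_j:=1,\qquad\delta_j:=2^j,\qquad a_j:=2\kappa_T(2\delta_j).$$
Define $D_j$ by (12). By (9), $\operatorname{cov}(T,\delta_j,\delta_j,a_j/2)=1$, so finite nets exist by (5).

Omit the lists. A node whose data are within $a_j$ of an element of $F_{j,i}$ sends a 1 followed by the index of that element. Otherwise it raises an alarm. Then (7), (F1) and (F2) remain valid, and parts a) and b) apply unchanged.

**e) Necessity.** Consider any ISS $(\tau,d)$-scheme and two trajectories. Take $c=\xi'(0)$, and let all delays equal $d$.

On $[0,d)$ the estimate depends only on $c$. Applying (3) to both trajectories with $w=0$ gives (9) for $t=d/2$.

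Next fix $t>0$. Run the scheme on $\xi'$ without noise, and on $\xi$ with $w=y'-y$ on $[0,t]$ and $w=0$ afterwards. The measurements coincide on $[0,t]$, and so do the estimates. By (3),
$$|\xi(t)-\xi'(t)|\le\beta(|\xi(0)-\xi'(0)|,t)+2\gamma\big(\|v\|\vee\|v'\|\vee\|y-y'\|_{[0,t]}\big).$$
Since $y-y'$ is continuous, this gives (8).

**f) Lower bound.** Consider any ISS $(\tau,d)$-scheme with rate $R$. Fix $c$ and $\delta$, set $w=0$, and deliver each packet at the first multiple of $d$ strictly after it is sent.

Group the trajectories in $\mathcal S(c,\delta,\delta)$ by the record of packets that the remote observer has received up to time $t$. Trajectories in one group have the same estimate on $[0,t]$. By (3), each group has diameter at most $\varepsilon(\delta):=2\beta(\delta,0)+2\gamma(\delta)$.

Each node sends at most $n_1:=\lfloor t/\tau\rfloor+1$ packets. There are $n_2:=\lfloor t/d\rfloor$ possible arrival times, and at most $n_3:=\lfloor Rt+C(\delta)\rfloor$ bits in total. Counting arrival times, word lengths and contents, the number of records is at most
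$$\binom{n_1+n_2}{n_1}^{N}\binom{Nn_1+n_3}{Nn_1}2^{n_3},$$
independently of $c$. We use $\binom{a+b}{a}\le(\mathrm e(1+b/a))^a$ and $\mathrm e^2<8$, and let $t\to\infty$. This shows that $\mathsf h(\delta,\varepsilon(\delta))$ is at most the right side of (14), and (E) gives item 3.

The last term in (14) tends to zero as $\tau\to\infty$. Together with item 2, this proves the final assertion. ∎
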